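# Bounding the Dimension of Backbones in Degree-Balanced Graphs through Cluster Coefficients

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether clustering can certify that a graph has a *backbone*: a low-dimensional complex onto which it can be mapped by moving every vertex only a few hops. No latent space or random model is assumed. The *cluster complex* $K_c$ of a graph consists of the sets of vertices whose closed neighborhoods are joined, each to itself and to one another, with edge density at least $c$. We prove that if the degrees of adjacent vertices are within a factor $L$, then $K_c$ has a backbone of dimension $\mathcal O(c^{-1}\log^4(2L/c))$ within 7 hops, however large the graph and its degrees are. For $L=3$ and $c\le 1/9$, dimension $\Omega(c^{-1}\log(1/c))$ can be necessary for any prescribed number of hops. The worst-case relation between clustering and dimension is therefore nearly reciprocal, whereas it is exponential in geometric random graphs. For regular graphs we also prove that $K_c$ has a one-dimensional backbone within $\mathcal O(1/\varepsilon)$ hops if $c\ge 5/7+\varepsilon$, and splits into clusters of diameter at most 2 if $c>3/4$. The constant $3/4$ is sharp.

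**Keywords:** topological data analysis, cluster coefficient, backbones, Urysohn width, network dimension

## 1. Introduction

*Motivation.* Vandaele et al. (2020) summarize a graph by a simple substructure, its backbone. For unweighted graphs, the local measure that guides their method is the local cluster coefficient (LCC) of Watts and Strogatz (1998), and their boundary coefficient is nearly an affine function of it. Their experiments suggest that this count of triangles carries information about global shape. However, their method returns a one-dimensional model whether or not the graph has one, and they leave data of higher intrinsic dimension to further work.

We study the question underneath that method. *Does clustering force a low-dimensional backbone to exist, and if so, of which dimension?*

*Example.* Join each vertex of a long cycle to the $k$ nearest vertices on either side. As $k$ grows, the LCC tends to $3/4$. The same construction on a $d$-dimensional torus, with the maximum norm, gives $(3/4)^d$. One might guess that a coefficient $c$ forces dimension $\mathcal O(\log(1/c))$.

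This guess needs two corrections. First, take any graph and join each vertex to a very large private clique. All coefficients tend to 1, while the large-scale shape is unchanged. A theorem must therefore also take into account how the neighborhoods of *different* vertices are joined, and our cluster complex does this. Second, even for that complex, the correct order turns out to be close to $1/c$.

### 1.1 Contributions

- We prove that the cluster complex $K_c$ of any graph has a backbone of width 7 and dimension $\mathcal O(c^{-1}\log^4(2M/c))$ (Theorem 6). Here $M$ measures the local imbalance of the degrees, and equals 1 for regular graphs.
- We show that for $M\le9$ and $c\le1/9$, the worst case is within a factor $\mathcal O(\log^3(1/c))$ of this bound, and that one logarithm is necessary (Theorem 10).
- For regular graphs, we prove that $c>5/7$ forces a graph-structured backbone of $K_c$, of width depending only on $c$, and that $c>3/4$ forces a discrete one. Both thresholds increase linearly with $M$ (Theorem 8).
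- We deduce dimension bounds for the whole clique complex when adjacent neighborhoods overlap substantially (Corollary 7). We do the same for compact metric measure spaces with clustered balls, comparable ball measures and null spheres at a given radius (Corollary 9).

### 1.2 Related Work

#### 1.2.1 Clustering and Latent Dimension

Dall and Christensen (2002) computed the cluster coefficient of Euclidean random geometric graphs. It is $3/4$ on the line and $1-3\sqrt3/(4\pi)\approx0.587$ in the plane, and it decays exponentially with the dimension. Friedrich et al. (2023) proved exponential decay for geometric inhomogeneous random graphs. Dimension estimators were given there, by Almagro et al. (2022), and by Atamanchuk et al. (2023). Krioukov (2016) argued that clustering implies geometry within a maximum-entropy ensemble, and Aliakbarisani et al. (2025) showed limits to this principle. All of these results concern specified random models. To our knowledge, no bound on topological dimension in terms of clustering and degree balance alone was known for arbitrary graphs.

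#### 1.2.2 Triangle-Dense Graphs

The closest model-free result is that of Gupta et al. (2016). They show that a triangle-dense graph contains disjoint dense clusters of radius 2 that retain a constant fraction of its triangles. This does not constrain how the clusters fit together, since the discarded part may carry all of the topology. Our results control every point of the cluster complex. Gentner et al. (2016) determined how large the cluster coefficient of a connected regular graph can be.

#### 1.2.3 Reconstruction and Urysohn Width

Metric graph reconstruction (Aanjaneya et al., 2012) assumes that the data are close to a graph. Mémoli et al. (2018) compare Reeb graphs with the best graph approximations of a geodesic space. We seek a local condition under which a low-dimensional model must exist.

Our backbones are a combinatorial form of *Urysohn width*, which measures how small the fibers of a map to a complex of given dimension can be. Guth (2017) and Papasoglu (2020) bound this width for spaces whose balls have small volume in a specified dimension. Our hypothesis specifies no dimension.

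We use several known techniques: exponential shifts (Miller et al., 2015), the local lemma for random partitions (Gupta et al., 2003), and compression by multiplicative weights (Hardt and Rothblum, 2010). The proof of the threshold $5/7$ applies Papasoglu's idea of an optimal separator to the constant Potts objective of Traag et al. (2011).

## 2. Methods

Section 2.1 introduces the cluster complex, and Section 2.2 defines backbones. Sections 2.3 and 2.4 contain the upper bounds, which Section 2.5 transfers to metric data.

### 2.1 The Cluster Complex of a Graph

Let $G=(V,E)$ be a finite simple graph. Distances and diameters of vertex sets always refer to the number of hops in $G$. Write $N[v]$ for the closed neighborhood of $v$, and $n_v=|N[v]|$. Let $A$ be the adjacency matrix plus the identity.

We identify measures on $V$ with nonnegative vectors. We write $|\nu|$ for the total mass, $A(\nu,\nu')=\nu^{\top}A\nu'$, and $\mathrm{TV}(\nu,\nu')=\frac12\|\nu-\nu'\|_1$. Let $\nu_v$ be the uniform probability measure on $N[v]$.

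**Definition 1** *The* pair cluster coefficient *of $u,v\in V$ is $\kappa(u,v)=A(\nu_u,\nu_v)$. For $0<c\le1$, the* cluster complex *$K_c$ is the simplicial complex of all nonempty $\sigma\subseteq V$ such that $\kappa(u,v)\ge c$ for all $u,v\in\sigma$, including $u=v$.*

The number $\kappa(u,v)=(A^3)_{uv}/(n_un_v)$ is the probability that random members of $N[u]$ and $N[v]$ are equal or adjacent. Recall that $\mathrm{LCC}(v)$ is the fraction of pairs of distinct neighbors of $v$ that are adjacent.

**Proposition 2** *Every simplex of $K_c$ has diameter at most 3. If $v$ has at least two neighbors, then for all $u$,*
$$\mathrm{LCC}(v)\le\kappa(v,v)\le \mathrm{LCC}(v)+3/n_v,\qquad |\kappa(u,v)-\kappa(v,v)|\le \mathrm{TV}(\nu_u,\nu_v).$$

**Proof** If $\kappa(u,v)>0$, a path of at most three edges joins $u$ and $v$. With $\delta=n_v-1$, counting ordered pairs gives $n_v^2\kappa(v,v)=\delta(\delta-1)\mathrm{LCC}(v)+3\delta+1$, while $n_v^2=\delta(\delta-1)+3\delta+1$. The last inequality holds because $A\nu_v$ has entries in $[0,1]$. ■

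Thus $K_c$ contains every complex whose vertices have LCC at least $c+\eta$ and whose edges join vertices with neighborhoods at total variation distance at most $\eta$.

**Definition 3** *Let $\mu(y)=\max_{v\in N[y]}1/n_v$. The* imbalance *of $G$ is $M=\max_{z\in V}\mu(N[z])$.*

Note that $0<\mu\le1$, and that $\nu_v\le\mu$ for all $v$. If $n_u\le Ln_v$ for all adjacent $u,v$, then $1/n_z\le\mu(y)\le L^2/n_z$ for $y\in N[z]$. Hence $1\le M\le L^2$, and regular graphs have $M=1$.

### 2.2 Backbones of Arbitrary Dimension

For a complex $K$ with vertices in $V$, we view a point $p\in|K|$ as a probability vector supported on a simplex. The Vietoris–Rips complex $\mathrm{VR}_w(G)$ consists of the vertex sets of diameter at most $w$.

**Definition 4** *A* backbone of width $w$ *for $K$ is a subcomplex $B\subseteq\mathrm{VR}_w(G)$ with a continuous map $\pi:|K|\to|B|$, such that $\operatorname{supp}p\cup\operatorname{supp}\pi(p)$ has diameter at most $w$ for every $p\in|K|$.*

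A one-dimensional backbone is a graph on some of the vertices of $G$, whose edges stand for paths of at most $w$ hops. Every backbone retains the features of $K$ that persist to scale $w$, in the following sense.

**Proposition 5** *If $\pi(p)=\pi(p')$, then $\operatorname{supp}p\cup\operatorname{supp}p'$ has diameter at most $2w$. The inclusion $K\to\mathrm{VR}_w(G)$ factors through $B$ up to homotopy. In particular, it is zero on homology in all degrees above $\dim B$.*

**Proof** Both supports lie within $w$ of any vertex of $\operatorname{supp}\pi(p)$. The segment from $p$ to $\pi(p)$ stays in $|\mathrm{VR}_w(G)|$, which gives the homotopy. ■

### 2.3 Clustering Bounds the Dimension

**Theorem 6** *There is an absolute constant $C$ such that, for every graph with imbalance $M$ and every $0<c\le1$, the complex $K_c$ has a backbone of width 7 and dimension at most*
$$\frac{C}{c}\,\log^4\frac{2M}{c}.$$

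**Proof** See Appendix A.2. ■

The intuition is as follows. We select a sparse family of test sets such that every clustered neighborhood has mass at least $c/4$ in one of them. Each point of $|K_c|$ chooses the test with the best randomly shifted score, and the dimension is governed by the number of ties. Tests that hardly overlap compete for mass, so only $\mathcal O(1/c)$ of them can tie. On a connected group of overlapping tests, the scores have an approximate description whose length is proportional to the mass of the group, up to logarithms and a factor $1/c$. Random shifts then prevent the number of ties in the group from much exceeding that length.

For graphs in which every edge lies in many triangles, the theorem applies to the entire clique complex.

**Corollary 7** *Let $0<a\le 1$, and suppose $|N[u]\cap N[v]|\ge a\max(n_u,n_v)$ for every edge $\{u,v\}$. Then the clique complex of $G$ has a backbone of width 7 and dimension $\mathcal O(a^{-2}\log^4(2/a))$.*

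**Proof** Let $u,v$ be equal or adjacent. At least a fraction $a$ of the vertices $y\in N[u]$ lie in $N[v]$, and each of these has $\nu_v(N[y])\ge a$. Hence $\kappa(u,v)\ge a^2$, and the clique complex lies in $K_{a^2}$. Also $n_u\le n_v/a$, so $M\le a^{-2}$. Restrict the backbone of Theorem 6. ■

### 2.4 Thresholds for Graph-Structured Backbones

The backbones sought by Vandaele et al. (2020) are one-dimensional. Theorem 6 is too coarse to detect this case, so we treat it by a different argument.

**Theorem 8** *Let $G$ have imbalance $M$, and let $0<c\le1$.*

1. *If $c>(2M+1)/4$, every component of $K_c$ has diameter at most 2. Hence $K_c$ has a backbone of dimension at most 0 and width 2.*
2. *If $c\ge(6M-1)/7+\varepsilon$ with $\varepsilon>0$, then $K_c$ has a backbone of dimension at most 1 and width at most $320/\varepsilon$.*

**Proof** See Appendix A.3. ■

For $M<25/24$, the second threshold is below $3/4$. The criterion therefore applies, with some margin, to the cycles of Section 1.

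### 2.5 Backbones of Metric Data

When a proximity graph comes from a dense sample, nearby points have almost the same neighbors. The cluster complex then models the whole space, and a hypothesis on single balls suffices. Write $B_x$ for the closed ball of radius $r$ around $x$.

**Corollary 9** *Let $X$ be a compact metric space with a Borel probability measure $P$ of full support, for which all spheres of radius $r>0$ are null. Suppose that $P(B_x)<L\,P(B_{x'})$ whenever $x'\in B_x$. Suppose also that, for every $x$, two independent points drawn from $P$ conditioned on $B_x$ are within distance $r$ with probability greater than $c>0$.*

*Then $X$ maps continuously to a complex of dimension $\mathcal O(c^{-1}\log^4(2L/c))$, with fibers of diameter at most $15r$. If $c\ge(6L^2-1)/7+\varepsilon$ with $\varepsilon>0$, it maps continuously to a graph, with fibers of diameter $\mathcal O(r/\varepsilon)$.*

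**Proof** See Appendix A.4. ■

## 3. Extremal Examples

We now show that the factor $1/c$ in Theorem 6 is necessary, and that the logarithms cannot all be removed. We use the following form of Lebesgue's covering theorem (Hurewicz and Wallman, 1941): *a continuous map from an $n$-cube to a finite complex of dimension less than $n$ has a fiber that meets two opposite facets.*

**Theorem 10** *There is an absolute constant $c_0>0$ with the following property. For all $0<c\le1/9$ and $w\ge1$, there is a graph in which adjacent degrees are within a factor 3, every vertex has LCC at least $c$, and every backbone of width $w$ for $K_c$ has dimension at least $c_0\,c^{-1}\log(1/c)$.*

**Proof** See Appendix A.5. ■

**Remark 11** The threshold $3/4$ for regular graphs is sharp. The cycles of Section 1 have $\kappa(v,v)=(3k^2+3k+1)/(2k+1)^2>3/4$, and consecutive vertices have $\mathrm{TV}(\nu_u,\nu_v)=1/(2k+1)$. For $c<3/4$ and large $k$, the complex $K_c$ is therefore connected and contains all vertices. By Proposition 5, a backbone of dimension 0 has width at least half the diameter of the graph, which is unbounded.

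Similarly, consider Euclidean proximity graphs of fine grids on a large flat 2-torus. They are regular, and $\kappa$ tends to $1-3\sqrt3/(4\pi)$ on the corners of each grid square. For any smaller $c$, the complex $K_c$ contains a triangulation of the torus. By Lebesgue's theorem, $5/7$ cannot be replaced by a number below $0.586$.

## 4. Discussion and Conclusion

When degrees are locally balanced, clustering between neighborhoods restricts the large-scale topology of a graph. Under a fixed bound $M_0\ge9$ on the imbalance, the worst-case dimension needed at level $c$ is $c^{-1+o(1)}$ as $c\to0$. The logarithmic dimension estimates obtained from geometric models therefore depend on those models in an essential way. For nearly regular graphs, the condition of Theorem 8, which can be read off from $A^3$ and the degrees, certifies that $K_c$ has a graph-structured backbone.

These are existence results, and we claim no bound on running time. They concern $K_c$, which omits vertices and links with low clustering. A backbone retains the features of $K_c$ that persist to scale $w$, but need not be homotopy equivalent to $K_c$.

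## 5. Further Work

*Sharp bounds.* A factor $\log^3(1/c)$ separates Theorems 6 and 10. The optimal threshold for one-dimensional backbones in regular graphs lies between $0.586$ and $5/7$, and we have not determined it.

*Algorithms.* Our one-dimensional backbones come from a global maximizer of a community detection objective. The proof uses only a few types of moves, which suggests studying local search. It would also be useful to know when the forest representations of Vandaele et al. (2020) find such a backbone.

## Appendix A. Theorems and Proofs

For $p\in|K_c|$, put $\nu_p=\sum_vp(v)\nu_v$. This measure depends linearly on $p$ and belongs to
$$\mathcal D=\{\nu:\ 0\le\nu\le\mu,\ |\nu|=1,\ A(\nu,\nu)\ge c\}.$$
Logarithms are natural, and all implied constants are absolute.

### A.1 From Covers to Backbones

**Lemma A.1** *Suppose finitely many closed sets $U_j$ cover $|K_c|$, with no point in more than $d+1$ of them. Suppose there are vertices $y_j$ such that every $p\in U_j$ has a vertex of its support within distance $R$ of $y_j$. Then $K_c$ has a backbone of dimension at most $d$ and width $2R+3$.*

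**Proof** Having a support vertex within $R$ of $y_j$ is an open condition on $p$. By compactness, we can enlarge the $U_j$ to open sets that satisfy the same hypotheses. Take a subordinate partition of unity $(\psi_j)$, and put $\pi(p)=\sum_j\psi_j(p)\mathbf 1_{y_j}$. Let $B$ be generated by the supports of these vectors, each of which has at most $d+1$ vertices. Since $\operatorname{supp}p$ has diameter at most 3, the width is at most $2R+3$. ■

### A.2 The Dimension Bound

Put $\Lambda=2M/c\ge2$. We first construct the test sets.

**Lemma A.2** *There is a finite family of sets $T_j\subseteq N[y_j]$ such that every vertex lies in at most $\Lambda^{\mathcal O(1)}$ of them, and every $\nu\in\mathcal D$ satisfies $\nu(T_j)\ge c/4$ for some $j$.*

**Proof** Set
$$\epsilon=\frac c{64},\qquad a=\frac M\epsilon,\qquad \epsilon_1=\frac c{8a},\qquad h=\frac a{\epsilon_1},\qquad \epsilon_2=\frac c{8h^2},\qquad b=1+\frac{4a}{\epsilon_2}.$$

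*Step 1: charts.* Call an ordered pair $(y,z)$ with $A_{yz}=1$ an *arc*. Initially all arcs are uncovered. Suppose there is a nonempty set $C$ with $\mu(C)\le4$, such that the uncovered arcs from each $y\in C$ lead to a subset of $C$ of $\mu$-mass at least $\epsilon$. Declare $C$ a *chart*, and mark all arcs in $C\times C$ as covered. Repeat while this is possible. Since $\mu(N[y])\le M$, each vertex lies in at most $a$ charts.

At the end, any set of $\mu$-mass at most 4 can be emptied one vertex at a time, always deleting a vertex whose uncovered arcs into the current set lead to mass less than $\epsilon$. The uncovered arcs inside such a set thus have $\mu\otimes\mu$-mass at most $8\epsilon=c/8$.

An extreme point of the polytope $\{0\le\nu\le\mu,\ |\nu|=1\}$ has at most one coordinate strictly between its bounds. Its support therefore has $\mu$-mass at most 2. Apply the preceding bound to the union of two such supports and use bilinearity. It follows that the uncovered arcs have $\nu\otimes\nu$-mass at most $c/8$ for every $\nu\in\mathcal D$.

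*Step 2: localization.* Call two charts *linked* if they are equal or their intersection has $\mu$-mass at least $\epsilon_2$. A chart is linked to at most $b$ charts. Let $R(C)$ be the union of the charts linked to $C$. Then $\mu(R(C))\le4b$, and each vertex lies in $R(C)$ for at most $ab$ charts $C$. We claim that for every $\nu\in\mathcal D$ there is a chart $C$ with
$$\mu\{y\in C:\ \nu(N[y]\cap R(C))\ge c/2\}\ge\frac c{8h}.\tag{1}$$

Call $C$ *heavy* if $\nu(C)\ge\epsilon_1$. Since $\sum_C\nu(C)\le a$, at most $h$ charts are heavy. Discard three classes of arcs:

- the uncovered arcs, of $\nu\otimes\nu$-mass at most $c/8$;
- the arcs inside a chart that is not heavy, of mass at most $\epsilon_1a=c/8$;
- the arcs whose first vertex lies in two unlinked heavy charts, of mass at most $h^2\epsilon_2=c/8$.

Arcs of mass at least $5c/8$ remain. Let $Y$ be the set of vertices whose remaining arcs lead to $\nu$-mass at least $c/2$. Then $\nu(Y)\ge c/8$.

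Each remaining arc from $y\in Y$ lies in a heavy chart, and the heavy charts containing $y$ are pairwise linked. Hence $y$ lies in some heavy chart, and $\nu(N[y]\cap R(C))\ge c/2$ for each heavy $C\ni y$. Some heavy $C$ has $\mu(C\cap Y)\ge\nu(C\cap Y)\ge c/(8h)$, which proves (1).

*Step 3: sampling.* Fix a chart $C$ and write $T_y=N[y]\cap R(C)$. Draw $y,y_1,\dots,y_s$ independently from $\mu$ normalized on $C$. Let $\phi$ be the function that is 0 up to $c/4$, is 1 from $c/2$ on, and is linear in between.

We use symmetrization and the contraction inequality (Ledoux and Talagrand, 1991). For independent uniform signs $\xi_i$, the latter states that $\mathbb E\sup_t\sum_i\xi_i\phi(t_i)\le\mathrm{Lip}(\phi)\,\mathbb E\sup_t\sum_i\xi_it_i$, where $t$ ranges over any bounded subset of $\mathbb R^s$. With suprema over $0\le\nu\le\mu$, we get
$$
\begin{aligned}
\mathbb E\sup_\nu\Big[\mathbb E_y\,\phi(\nu(T_y))-\frac1s\sum_i\phi(\nu(T_{y_i}))\Big]
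&\le\frac8{cs}\,\mathbb E\sup_\nu\sum_i\xi_i\,\nu(T_{y_i})\\
&\le\frac8{cs}\sum_{z\in R(C)}\mu(z)\,\mathbb E\Big|\sum_i\xi_i\mathbf 1_{z\in T_{y_i}}\Big|\le\frac{32b}{c\sqrt s}.
\end{aligned}
$$
Choose $s=\Lambda^{\mathcal O(1)}$ so that this is less than $c/(32h)$, and fix a sample for which the supremum is less than $c/(32h)$. If $\nu$ satisfies (1) for $C$, then $\mathbb E_y\phi(\nu(T_y))\ge c/(32h)$. Hence $\nu(T_{y_i})>c/4$ for some $i$.

The sets $T_{y_i}$, taken over all charts, form the required family. Each vertex lies in at most $abs$ of them. ■

The next lemma describes a measure approximately, with a length proportional to its mass.

**Lemma A.3** *Let $\rho\le\mu$ be a measure of mass $m$ supported on $Z$, and let $\mathcal T$ be a family of subsets of $Z$. Let $\tau>0$, $0<\eta\le1/4$ and $0<t<1$, with $t\mu(Z)\le m$. An* update *multiplies a measure by $e^{\eta}$ or $e^{-\eta}$ on one member of $\mathcal T$. Starting from $t\mu|_Z$, at most $2m\log(1/t)/(\tau\eta^2)$ updates produce a measure $\lambda$ with*
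$$\big|\log\max(\lambda(T),\tau)-\log\max(\rho(T),\tau)\big|\le2\eta\qquad\text{for all }T\in\mathcal T.$$

**Proof** The potential $\sum_{z\in Z}\big(\rho(z)\log\frac{\rho(z)}{\lambda(z)}-\rho(z)+\lambda(z)\big)$ is nonnegative, and is initially at most $m\log(1/t)$. Suppose $T$ violates the conclusion, and put $x=\rho(T)$ and $y=\lambda(T)$. There are two cases.

If $x>\tau$ and $y\le e^{-2\eta}x$, multiply by $e^\eta$ on $T$. The potential changes by
$$-\eta x+(e^\eta-1)y\le-x\eta(1-e^{-\eta}).$$
If $y>\tau$ and $x\le e^{-2\eta}y$, multiply by $e^{-\eta}$ on $T$. The potential changes by
$$\eta x-(1-e^{-\eta})y\le-y\eta e^{-\eta}(1-e^{-\eta}).$$
As $1-e^{-\eta}\ge\eta e^{-\eta}$, it drops by at least $\tau\eta^2/2$ in both cases. ■

**Lemma A.4** *(Miller et al., 2015.) Let $a_j$ be finitely many reals, and let $g_j$ be independent exponential variables of mean 1. The probability that more than $n$ of the numbers $a_j+g_j$ are within 2 of their maximum is at most $e^{-n/8}$.*

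**Proof** We may assume there are more than $n$ indices. Condition on the $(n+1)$-st largest value $t$ and on the set of $n$ indices with larger values. By memorylessness, these values exceed $\max(t,a_j)$ by independent exponential variables. All are at most $t+2$ with probability at most $(1-e^{-2})^n\le e^{-n/8}$. ■

**Proposition A.5** *Let $D\ge12$ and $1/D\le\theta\le1$. Let $(T_j)_{j\in J}$ be a finite family of sets of $\mu$-mass at most $D$, with each vertex in at most $D$ of them. Let $\mathcal P$ be the set of probability measures $\nu\le\mu$ with $\max_j\nu(T_j)\ge\theta$. Then $\mathcal P$ has a cover by closed sets $U_j\subseteq\{\nu:\nu(T_j)>0\}$ in which each point lies in $\mathcal O(\theta^{-1}\log^4D)$ sets.*

**Proof** Put $\ell=\log D$, $\tau=\theta/3$, $\beta=12\ell$ and $\eta=1/(2\beta)$. Given shifts $g_j\ge0$, define the *scores* of any measure $\lambda$ by
$$s_j(\lambda)=\beta\log\max(\lambda(T_j),\tau)+g_j.$$
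Let $U_j$ be the closed set of $\nu\in\mathcal P$ for which $s_j(\nu)$ is maximal. We will choose the shifts so that this cover works.

Let $H$ be the graph on $J$ that joins distinct $j,j'$ when $\mu(T_j\cap T_{j'})\ge D^{-7}$. Since $\sum_{j'}\mu(T_j\cap T_{j'})\le D^2$, its degrees are at most $D^9$. Let $H^3$ join indices at distance at most 3 in $H$. For $I\subseteq J$, let $I^+$ consist of $I$ and its neighbors in $H$, and put $Z(I)=\bigcup_{j\in I^+}T_j$.

*Step 1: codes.* Let $C_1=112\cdot144$. For an integer $1\le k\le6D$, a *code of size $k$* consists of

- a nonempty set $I$ of at most $k$ indices that is connected in $H^3$, and
- a sequence of at most $C_1k\ell^3$ updates on sets $T_j$ with $j\in I^+$.

The code determines a measure $\lambda$, obtained by applying the updates to $D^{-14}\mu|_{Z(I)}$. Note that $|I^+|\le D^{11}$ and $\mu(Z(I))\le D^{12}$.

We count the codes of size $k$ for which $I^+$ contains a given $j$. There are at most $D^{10}$ choices for an element of $I$ equal or adjacent to $j$. From there, $I$ is traced by a walk of $2k$ steps in $H^3$, where staying in place is allowed. Each step has at most $D^{30}$ choices. There are at most $(2D^{11}+1)^{C_1k\ell^3}$ update sequences. The count is thus at most $\exp(C_2k\ell^4)$ for an absolute constant $C_2$.

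*Step 2: shifts.* Let the $g_j$ be independent exponential variables of mean 1, and put $N_k=\lceil8(C_2+13)k\ell^4\rceil$. Consider two kinds of bad events:

- for an index $j$, the event $g_j>\beta$, of probability $D^{-12}$;
- for a code of size $k$, the event that more than $N_k$ of the scores $s_j(\lambda)$, $j\in I^+$, are within 2 of their maximum.

By Lemma A.4, an event of the second kind has probability at most $\exp(-(C_2+13)k\ell^4)$. The bad events that involve a given $g_j$ therefore have total probability at most
$$D^{-12}+\sum_{k\ge1}e^{-13k\ell^4}\le2D^{-12}.$$
Each event involves at most $D^{11}$ variables. So the events that share a variable with it have total probability at most $2/D\le1/4$.

The asymmetric local lemma (Molloy and Reed, 2002) states that finitely many events of probability at most $1/8$ can all be avoided if each is independent of all others outside a set of total probability at most $1/4$. Fix shifts that avoid all bad events.

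*Step 3: counting ties.* Let $\nu\in\mathcal P$, and call $j$ *active* if $\nu(T_j)>\tau$. An inactive index has score at most $\beta\log\tau+\beta<\beta\log\theta$, while some score is at least $\beta\log\theta$. Hence all maximizers are active. In particular, $U_j\subseteq\{\nu:\nu(T_j)>0\}$.

There are at most $D/\tau\le3D^2$ active indices. Summing over the unordered pairs of active indices that are not adjacent in $H$ gives
$$\sum\nu(T_j\cap T_{j'})\le\tfrac92D^{-3}\le\tau.\tag{2}$$
For a component $Q$ of the subgraph of $H$ on the active indices, put $m_Q=\nu(\bigcup_{j\in Q}T_j)$. Then $\tau<m_Q\le1$, and (2) gives $\sum_Qm_Q\le1+\tau\le2$.

Fix $Q$, and put $k=\lfloor2m_Q/\tau\rfloor$, so that $m_Q/\tau\le k\le6D$. Let $I$ be a maximal independent subset of $Q$. Then $Q\subseteq I^+$, and $I$ is connected in $H^3$ because $Q$ is connected in $H$. By (2), $|I|\tau\le m_Q+\tau\le2m_Q$, so $|I|\le k$.

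Let $\rho$ be the restriction of $\nu$ to $\bigcup_{j\in Q}T_j$. Apply Lemma A.3 with $Z=Z(I)$, the sets $T_j$ for $j\in I^+$, and $t=D^{-14}$. This is allowed since $t\mu(Z)\le D^{-2}\le m_Q$. The number of updates is at most $112\,\ell\beta^2m_Q/\tau\le C_1k\ell^3$. We obtain a code of size $k$ whose measure satisfies
$$|s_j(\lambda)-s_j(\rho)|\le2\eta\beta=1\qquad(j\in I^+).$$

Now $s_j(\rho)\le s_j(\nu)$ for all $j$, with equality for $j\in Q$. Every maximizer for $\nu$ that lies in $Q$ is thus a maximizer for $\rho$. Its score for $\lambda$ is then within 2 of the maximum over $I^+$. Since the bad event of this code was avoided, $Q$ contains at most $N_k=\mathcal O(\ell^4m_Q/\theta)$ maximizers. Summing over $Q$ completes the proof. ■

**Proof of Theorem 6** Apply Proposition A.5 to the family of Lemma A.2, with $\theta=c/4$ and a suitable $D=\Lambda^{\mathcal O(1)}$. Here $\mu(T_j)\le M$ and $\mathcal D\subseteq\mathcal P$. Pull the cover back along $p\mapsto\nu_p$. If $\nu_p(T_j)>0$, then $N[v]$ meets $N[y_j]$ for some $v\in\operatorname{supp}p$. Lemma A.1 therefore applies with $R=2$. ■

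### A.3 The Thresholds

**Proof of Theorem 8.1** We use the classical uncrossing argument for cuts. Suppose two points in one component of $|K_c|$ have measures at total variation distance at least $1/2$. By continuity, there are $\nu,\nu'\in\mathcal D$ at distance exactly $1/2$.

The measures $\zeta=\min(\nu,\nu')$, $\alpha=\nu-\zeta$ and $\alpha'=\nu'-\zeta$ each have mass $1/2$, and their sum is $\max(\nu,\nu')\le\mu$. Hence
$$2c\le A(\nu,\nu)+A(\nu',\nu')=2A(\zeta,\zeta+\alpha+\alpha')+A(\alpha,\alpha)+A(\alpha',\alpha')\le M+\tfrac12,$$
a contradiction. So any two vertices of a component have intersecting neighborhoods. Map each component to one of its vertices. ■

**Proof of Theorem 8.2** Since $c\le1\le M$, we have $M\le4/3$ and $\varepsilon\le2/7$. Fix an integer $n\ge\mu(V)$. Among all ways of writing $\mu=\sigma_1+\dots+\sigma_n$ with nonnegative measures, choose by compactness one that maximizes
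$$\Phi=\sum_i\big(A(\sigma_i,\sigma_i)-\varepsilon|\sigma_i|^2\big).$$

*Step 1: the parts are small.* Some part has $|\sigma_j|\le1$. Suppose $i\ne j$ and $\sigma_i(y)>0$. Moving a small mass at $y$ from $\sigma_i$ to $\sigma_j$ cannot increase $\Phi$, so
$$(A\sigma_j)(y)-\varepsilon|\sigma_j|\le(A\sigma_i)(y)-\varepsilon|\sigma_i|.$$
It follows that $|\sigma_i|\le M/\varepsilon+1\le2/\varepsilon$ for all $i$.

*Step 2: an exchange inequality.* Let $0\le\rho_i\le\sigma_i$, and suppose $\rho=\sum_i\rho_i$ has mass $u\in(0,1]$. Put $r_i=\sigma_i-\rho_i$. Moving all of $\rho$ into part $t$ changes $\Phi$ by
$$A(\rho,\rho)-\sum_iA(\rho_i,\rho_i)+2A(\rho,r_t)-2\sum_iA(\rho_i,r_i)-\varepsilon\Big(u^2-\sum_i|\rho_i|^2+2u|r_t|-2\sum_i|\rho_i||r_i|\Big),$$
which is at most 0. Average over $t$ with weights $|\rho_t|/u$. The last two terms in the parentheses cancel. Using $A(\rho,r_t)\ge A(\rho_t,r_t)$ and $A(\rho_i,\rho_i)\le|\rho_i|^2$, we obtain
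$$A(\rho,\rho)-\sum_i|\rho_i|^2\le2\sum_i\Big(1-\frac{|\rho_i|}u\Big)A(\rho_i,\sigma_i-\rho_i)+\varepsilon.\tag{3}$$

*Step 3: no three parts tie.* Let $\nu\in\mathcal D$ and $q=A(\nu,\nu)$, so that $7q\ge6M-1+7\varepsilon$. Split $\nu$ pointwise into $\nu^i=\nu\sigma_i/\mu\le\sigma_i$. Put
$$m_i=|\nu^i|,\qquad e_i=A(\nu^i,\nu)\le m_i,\qquad m=\max_im_i.$$
Then $\sum_im_i=1$ and $\sum_ie_i=q$. Since $\sigma_i-\nu^i\le\mu-\nu$, we have $A(\nu^i,\sigma_i-\nu^i)\le Mm_i-e_i$. Inequality (3) with $\rho_i=\nu^i$ therefore gives
$$q-\sum_im_i^2\le2\sum_i(1-m_i)(Mm_i-e_i)+\varepsilon.$$
Expanding and using $M\ge1$,
$$3q\le2M+\sum_im_i(2e_i-m_i)+\varepsilon.\tag{4}$$
Each summand is at most $m_ie_i\le me_i$, so the sum is at most $m$. Hence
$$m\ge3q-2M-\varepsilon\ge(4M-3)/7\ge1/7.\tag{5}$$

Suppose that three parts attain the maximum, say $m_1=m_2=m_3=m$. Put $u=3m\le1$ and $e=\sum_{i>3}e_i$. The first three summands in (4) total $2m(q-e)-3m^2$, and the others total at most $me$. Multiplying by 3 gives
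$$(9-2u)q\le6M-u^2-ue+3\varepsilon.\tag{6}$$

Next apply (3) with $\rho_i=\nu^i$ for $i\le3$ and $\rho_i=0$ otherwise. Here $A(\rho,\rho)=A(\rho,\nu)-A(\rho,\nu-\rho)\ge q-2e$. Thus
$$q-2e-\tfrac13u^2\le\tfrac43(Mu-q+e)+\varepsilon,$$
that is, $7q\le4Mu+u^2+10e+3\varepsilon$. With the lower bound on $7q$, this yields
$$10e\ge6M-1-4Mu-u^2\ge(1-u)(5+u).$$
In (6), write $(9-2u)q=7q+2(1-u)q$, and insert the lower bounds on $7q$ and on $e$. We get
$$4\varepsilon+2(1-u)q\le1-u^2-ue\le(1-u)\Big(1+\frac u2-\frac{u^2}{10}\Big)\le\frac75(1-u).$$
This is impossible, because $2q\ge10/7>7/5$ and $\varepsilon>0$.

*Step 4: the cover.* Let $W_i$ be the set of $p\in|K_c|$ for which $m_i$ is maximal when $\nu=\nu_p$. Each $m_i$ is linear in $p$, so $W_i$ is a finite union of polytopes. By Step 3, the components of all the $W_i$ form a finite closed cover with no point in more than two sets.

Let $U$ be a component of $W_i$, and fix $p_0\in U$ and $y\in\operatorname{supp}p_0$. The function $F(p)=\sum_z\nu_p(z)\operatorname{dist}(y,z)$ is finite and continuous on $U$, and $F(p_0)\le4$. The support of $\nu_p$ has diameter at most 5, so each of its vertices $z$ satisfies $|\operatorname{dist}(y,z)-F(p)|\le5$.

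Points whose values of $F$ differ by at least 11 therefore have measures with disjoint supports. By (5), each such support has $\sigma_i$-mass at least $1/7$. By Step 1, at most $14/\varepsilon$ of them can be pairwise disjoint. As $U$ is connected, $F\le4+154/\varepsilon$ on $U$.

Since $\operatorname{supp}p\subseteq\operatorname{supp}\nu_p$, Lemma A.1 applies with $R=9+154/\varepsilon$. The width is $2R+3\le320/\varepsilon$. ■

### A.4 Metric Data

**Proof of Corollary 9** Let $\kappa_\infty(x,x')$ be the probability that independent points drawn from $P$ conditioned on $B_x$ and on $B_{x'}$ are within distance $r$.

Fix $\eta>0$. Since spheres of radius $r$ are null and $X$ is compact, $X$ is covered by finitely many open sets $O$, each with two balls $B^-\subseteq B^+$ such that $P(B^+\setminus B^-)<\eta$ and $B^-\subseteq B_x\subseteq B^+$ for all $x\in O$. As $\eta$ is arbitrary, $P(B_x)$ is continuous. It is bounded away from 0, so $\kappa_\infty$ is continuous too. By compactness, both strict hypotheses hold with a uniform margin.

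Draw $n$ independent points from $P$, and join those within distance $r$. Apply the strong law for means and for U-statistics to the finitely many balls $B^\pm$, and let $\eta\to0$. Almost surely, $n_v/n-P(B_v)$ and $\kappa(u,v)-\kappa_\infty(u,v)$ tend to 0 uniformly over the sample.

Hence there are $\delta\in(0,r/2]$ and a sample with three properties: its graph has $M\le L^2$, the open $\delta$-balls around its points cover $X$, and $\kappa(u,v)\ge c$ whenever $u,v$ are within $2\delta$. A partition of unity subordinate to these balls maps $X$ into $|K_c|$. Compose this map with a backbone of width $w$ from Theorem 6 or 8. By Proposition 5, the fibers have diameter at most $2wr+2\delta\le(2w+1)r$. ■

### A.5 The Lower Bound

**Proof of Theorem 10** Put $m=\lfloor1/(3c)\rfloor\ge3$. Let $k\ge0$ be the largest integer with $3^{2k+1}\le m$, and put $n=m(k+1)-1$. Then $n=\Omega(c^{-1}\log(1/c))$. We construct a graph for which $K_c$ contains a triangulation of the cube $X=[0,4w+3]^n$. All norms below are maximum norms.

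*Step 1: splitting the cube.* Triangulate $X$ with simplices of diameter at most 1, and subdivide barycentrically. The vertices can then be colored with $n+1$ colors so that no simplex repeats a color. Divide the colors into $m$ groups of size $k+1$. The subcomplex $X_g$ spanned by group $g$ has dimension at most $k$.

Grouping barycentric coordinates writes each $x\in X$ as a convex combination $\sum_gp_g(x)q_g(x)$. The weights $p_g$ are continuous. Where $p_g>0$, the point $q_g(x)\in X_g$ is continuous and satisfies $\|q_g(x)-x\|\le1$.

By general position, there is an embedding $\iota_g:X_g\to\mathbb R^{2k+1}$. By compactness, we can scale it so that
$$\|\iota_g(q)-\iota_g(q')\|\le3\implies\|q-q'\|\le1.\tag{7}$$
For $\zeta\in\mathbb Z^{2k+1}$, put $\lambda_g(q,\zeta)=\prod_i(1-|\iota_g(q)_i-\zeta_i|)_+$. For fixed $q$, these numbers sum to 1. The $\zeta$ with positive weight are within 1 of $\iota_g(q)$ and of each other.

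*Step 2: sites.* A *site* is a triple $a=(g,t,\zeta)$ with $1\le g,t\le m$, such that $\lambda_g(q,\zeta)>0$ for some $q\in X_g$. Fix one such $q$ as the *position* of $a$. There are finitely many sites. Write $a\sim a'$ if the two sites have the same $g$ and $t$, and $\|\zeta-\zeta'\|\le1$. Each site is related to at most $3^{2k+1}\le m$ sites, including itself.

Cut $p_g(x)$ into the pieces $p_{g,t}(x)=\min\{1/m,\ (p_g(x)-(t-1)/m)_+\}$, and define
$$\omega_x(g,t,\zeta)=p_{g,t}(x)\,\lambda_g(q_g(x),\zeta),$$
read as 0 when $p_g(x)=0$. This is a probability vector on the sites, continuous in $x$, with entries at most $1/m$. At most $\sum_g\lceil mp_g(x)\rceil\le2m$ pieces are nonzero, so
$$\sum_{a\sim a'}\omega_x(a)\omega_x(a')=\sum_{g,t}p_{g,t}(x)^2\ge\frac1{2m}.$$
By uniform continuity, there is a further subdivision $X'$ such that all vertices $x,x'$ of a common simplex satisfy
$$\sum_{a\sim a'}\omega_x(a)\omega_{x'}(a')\ge\frac2{5m}>c.\tag{8}$$

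*Step 3: the graph.* Let $s$ be a large integer. For each site $a$, take a clique $Q_a$ on $s$ vertices and a clique $P_a$ on $ms$ vertices, and join them completely. Join $Q_a$ completely to $Q_{a'}$ when $a\sim a'$. Add each vertex $x$ of $X'$, and join it to $\lfloor ms\,\omega_x(a)\rfloor\le s$ vertices of each $Q_a$.

Let $s\to\infty$ with everything else fixed. Every degree lies between $(1-o(1))ms$ and $(2+o(1))ms$. Vertices of $P_a$ have LCC equal to 1. Vertices of $Q_a$ have LCC at least $1/4-o(1)$, because $P_a$ is a clique among their neighbors. For vertices $x,x'$ of $X'$, the coefficient $\kappa(x,x')$ tends to the left side of (8). By Proposition 2, $\mathrm{LCC}(x)$ has the same limit as $\kappa(x,x)$. For large $s$, the conditions on degrees and on the LCC therefore hold, and $X'\subseteq K_c$.

*Step 4: the obstruction.* Give the vertices of $P_a\cup Q_a$ the position of $a$, and give each vertex of $X'$ its own position in the cube. By (7), the ends of any edge have positions within distance 2.

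Let $\pi$ be the map of a backbone of width $w$ for $K_c$, restricted to $|X'|=X$. If two points have the same image, then by Proposition 5 the vertices of their supports are within $2w$ hops. The two points are thus within distance $4w+2$ in the cube. So no fiber meets two opposite facets, and Lebesgue's theorem shows that the backbone has dimension at least $n$. ■
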